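\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Powers of products of relaxed projections,\\ their optimal constants and strong convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V$ be the $\sigma$-relaxation of $UT$, where $T$ is a $\lambda$-relaxed and $U$ is a $\mu$-relaxed projection onto two intersecting closed convex subsets of a Hilbert space. If $\lambda\mu<4$ and $\sigma$ lies below a known bound, the composition rules for strict pseudocontractions and for demicontractions assign to $V^n$ one and the same constant, of order $1/n$. We determine how far this constant can be improved, uniformly in the sets. For strict pseudocontractions it cannot be improved at all. For demicontractions the optimal constant is $-(4+o(1))/\log n$, and the factor $4$ does not depend on the parameters. The latter result also holds if $\mu\geq2$, $\lambda\mu<\lambda+\mu$ and $\sigma<2/\mu$, although $V$ itself need not then be a demicontraction. In both parameter ranges, the iterates converge strongly if their squared distance to a common point of the sets approaches its limit at the rate $O((\log k)^{-1}(\log\log k)^{-q})$ with $q>2$. An example shows that $q=2$ does not suffice.
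\end{abstract}

\section{Introduction}

The convergence of a projection method is usually derived from a rule which says that a class of operators is closed under composition, and which supplies a constant for the product. Such rules are known for averaged operators \cite{OY02,CY15} and for strongly quasi-nonexpansive operators \cite{YO04}. Recall that an operator $S$ on a real Hilbert space $\Hs$ with $\Fix S\neq\emptyset$ is \textit{$\rho$-strongly quasi-nonexpansive} ($\rho$-SQNE), where $\rho>0$, if
\[
\|S(x)-z\|^2\leq\|x-z\|^2-\rho\|S(x)-x\|^2\qquad(x\in\Hs,\ z\in\Fix S).
\]
Bartz, Dao and Phan \cite{BDP22} extended the first rule to strict pseudocontractions. Cegielski \cite{Ceg23} extended the second one to demicontractions and proved that, for two factors, both rules have the same optimal constant; see also \cite{CRZ25}.

The basic application in \cite{Ceg23} concerns closed convex sets $A,B\subseteq\Hs$ with $A\cap B\neq\emptyset$. Write $S_\lambda:=\Id+\lambda(S-\Id)$ and consider the iteration
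\begin{equation}\label{e-V}
x^{k+1}=V(x^k),\qquad V:=(UT)_\sigma,\quad T:=(P_A)_\lambda,\quad U:=(P_B)_\mu,
\end{equation}
where $\lambda,\mu,\sigma>0$ are constant. Suppose that
\begin{equation}\label{e-range}
\lambda\mu<4\quad\text{and}\quad\sigma<\frac{2}{\nu^*},\qquad\text{where }\nu^*:=\frac{4(\lambda+\mu-\lambda\mu)}{4-\lambda\mu}.
\end{equation}
Then $V$ is $\rho$-SQNE with $\rho=2/(\sigma\nu^*)-1$, the power $V^n$ is $(\rho/n)$-SQNE, and $x^k$ converges weakly \cite[Thms 3.8, 3.10 and Cor. 4.2]{Ceg23}.

The constant of $V^n$ tells how far $n$ steps of the method can move a point for a given decrease of its squared distance to a solution. If it is bounded away from zero, then $x^k$ converges strongly. This is the case for alternating projections ($\lambda=\mu=\sigma=1$) onto subspaces \cite{KR04}; see also \cite{Sak95}. For convex sets it is ruled out by the example of Hundal \cite{Hun04,MR03}. Recent examples of this kind concern Ces\`aro means \cite{BT26} and the Douglas--Rachford method \cite{BLW26}. In another direction, Nilsson, {\AA}kerman and Giselsson \cite{NAG25} proved weak convergence on the curve $\lambda\mu=\lambda+\mu$ for $\sigma<2/\max\{\lambda,\mu\}$, without any composition rule. We are not aware of a bound for the constant of $V^n$ that is valid for all convex sets and is of better order than $1/n$, even for alternating projections. This leads to three questions.

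\begin{enumerate}
\item All factors of $V^n$ come from the same two sets. How far can the demicontraction constant of $V^n$ be improved for this reason, and is the condition $\lambda\mu<4$ still needed?
\item How far can the strict pseudocontraction constant of $V^n$ be improved?
\item How fast must $\|x^k-z\|$ settle down, for some $z\in A\cap B$, in order that weak convergence becomes strong?
\end{enumerate}

Question 1 is treated in Subsection \ref{ss-dc}. Under (\ref{e-range}), the optimal SQNE constant of $V^n$ is $(4+o(1))/\log n$. The same holds if $\mu\geq2$, $\lambda\mu<\lambda+\mu$ and $\sigma<2/\mu$. These parameter conditions are also necessary whenever $\mu\geq2$ or $\lambda\mu\leq\mu+2$. In Subsection \ref{ss-spc} we show that the answer to question 2 is quite different: under (\ref{e-range}), the constant given by the composition rule is exactly optimal for every $n$. Question 3 is answered in Section \ref{s-4}, for the same parameters as question 1.

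\section{Preliminaries}

Throughout, $A,B\subseteq\Hs$ are nonempty, closed and convex, and $V$ is given by (\ref{e-V}). We say explicitly when the sets are supposed to intersect. The letter $C$ denotes positive constants which depend only on $\lambda,\mu,\sigma$ and may change from line to line. Logarithms are natural.

\begin{definition}\rm
Let $\alpha<1$. An operator $S:\Hs\to\Hs$ is an \textit{$\alpha$-strict pseudocontraction} ($\alpha$-SPC) if
\begin{equation}\label{e-spc}
\|S(x)-S(y)\|^2\leq\|x-y\|^2+\alpha\|(S(x)-x)-(S(y)-y)\|^2
\end{equation}
for all $x,y\in\Hs$. It is an \textit{$\alpha$-demicontraction} if $\Fix S\neq\emptyset$ and (\ref{e-spc}) holds for all $x\in\Hs$ and $y\in\Fix S$.
\end{definition}

Thus, a $\rho$-SQNE operator is the same thing as a $(-\rho)$-demicontraction.

\begin{proposition}\label{p-rule}
If $\lambda\mu<4$ and $\sigma\leq2/\nu^*$, then $V^n$ is an $\alpha_n$-SPC, where
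\[
\alpha_n:=\frac1n\Big(1-\frac{2}{\sigma\nu^*}\Big).
\]
\end{proposition}

\begin{proof}
For $n=1$ see \cite[Thm 3.6(ii) and Prop. 2.3]{Ceg23}. If $\alpha_1=0$, then $V^n$ is nonexpansive. Otherwise we use induction and the fact that the product of an $\alpha$-SPC and a $\beta$-SPC with $\alpha,\beta<0$ is an $\frac{\alpha\beta}{\alpha+\beta}$-SPC \cite[Cor. 3.7(i)]{Ceg23}.
\end{proof}

With an orbit $\{x^k\}$ of $V$ we associate the vectors $p^k:=P_A(x^k)$, $q^k:=P_BT(x^k)$, $u^k:=x^k-T(x^k)$ and $v^k:=T(x^k)-UT(x^k)$. Then
\begin{equation}\label{e-formal}
p^k=x^k-\frac{u^k}{\lambda},\qquad q^k=x^k-u^k-\frac{v^k}{\mu},\qquad x^{k+1}=x^k-\sigma w^k,
\end{equation}
where $w^k:=u^k+v^k$. The characterization of the metric projection gives
\begin{equation}\label{e-conv}
\pi(k,j):=\ip{u^k}{p^k-p^j}\geq0\quad\text{and}\quad\ip{v^k}{q^k-q^j}\geq0\qquad\text{for all }j,k.
\end{equation}

\begin{definition}\rm
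A \textit{formal orbit} is a finite or infinite system of vectors $x^k,u^k,v^k,p^k,q^k$ which satisfies (\ref{e-formal}).
\end{definition}

A formal orbit is determined by its starting point and by the vectors $u^k,v^k$, all of which are arbitrary. Multiples, differences and Cartesian products of formal orbits are formal orbits. In our examples we choose the orbit first and the sets afterwards, as is usual in performance estimation \cite{THG17}.

\begin{remark}\label{r-int}\rm
Let $(u_i,p_i)$ be a family of pairs with $\ip{u_i}{p_i-p_j}\geq0$ for all $i,j$. The closed convex set
\[
A:=\{y:\ip{u_i}{p_i-y}\geq0\text{ for all }i\}
\]
contains every $p_i$, and $P_A(p_i+tu_i)=p_i$ for $t\geq0$. Defining $B$ in the same way, we see that every formal orbit which satisfies (\ref{e-conv}) is an orbit of $V$ for suitable sets.
\end{remark}

Put $\kappa:=1/\lambda+1/\mu-1$, so that $\kappa>0$ if and only if $\lambda\mu<\lambda+\mu$. For $u,v\in\Hs$ and $w:=u+v$ define
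\begin{align}
F(u,v)&:=\frac1\lambda\|u\|^2+\frac1\mu\|v\|^2+\ip uv-\frac\sigma2\|w\|^2\notag\\
&\phantom{:}=\kappa\|u\|^2+\Big(1-\frac2\mu\Big)\ip uw+\Big(\frac1\mu-\frac\sigma2\Big)\|w\|^2.\label{e-F}
\end{align}
If $\kappa>0$, then completing the square gives
\begin{equation}\label{e-F2}
F(u,v)=\kappa\|u-\tau w\|^2+\Big(\omega-\frac\sigma2\Big)\|w\|^2,\qquad
\tau:=\frac{2-\mu}{2\kappa\mu},\quad\omega:=\frac{4-\lambda\mu}{4(\lambda+\mu-\lambda\mu)}.
\end{equation}
Note that $\omega=1/\nu^*$ if $\lambda\mu<4$. We write $F_k:=F(u^k,v^k)$, and similarly for other forms. We also put $e_k:=\|u^k\|^2+\|v^k\|^2$. Expanding the square and using (\ref{e-formal}), we obtain for every formal orbit and every $z\in\Hs$
\begin{equation}\label{e-id}
\|x^k-z\|^2-\|x^{k+1}-z\|^2=2\sigma\big(\ip{u^k}{p^k-z}+\ip{v^k}{q^k-z}+F_k\big).
\end{equation}

\begin{definition}\rm
The triple $(\lambda,\mu,\sigma)$ is \textit{admissible} if one of the following holds:
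\begin{enumerate}
\item[(a)] $\mu<2$, $\lambda\mu<4$ and $\sigma<2/\nu^*$;
\item[(b)] $\mu\geq2$, $\lambda\mu<\lambda+\mu$ and $\sigma<2/\mu$.
\end{enumerate}
\end{definition}

If $\lambda\mu<4$, then $\kappa\geq2/\sqrt{\lambda\mu}-1>0$ and $1/\nu^*=1/\mu-\kappa\tau^2\leq1/\mu$. Hence every triple satisfying (\ref{e-range}) is admissible, and $\kappa>0$ for every admissible triple. Define
\[
\gamma:=\max\Big\{0,1-\frac2\mu\Big\},\qquad D(u,v):=F(u,v)-\gamma\ip uw .
\]
By (\ref{e-F2}) in case (a) and by (\ref{e-F}) in case (b), for an admissible triple there is $\underline c>0$ such that
\begin{equation}\label{e-D}
\underline c\,(\|u\|^2+\|v\|^2)\leq D(u,v)\leq C(\|u\|^2+\|v\|^2).
\end{equation}

\section{Properties of powers of products of relaxed projections}

\subsection{Estimates along an orbit}

We begin with two auxiliary lemmas. The first one uses the convexity of $A$ at two consecutive iterates. In \cite{NAG25} this idea was used for the case $\lambda\mu=\lambda+\mu$.

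\begin{lemma}\label{l-1}
Let $(\lambda,\mu,\sigma)$ be admissible, let $z\in A\cap B$ and let $\{x^k\}$ be an orbit of $V$. Then:
\begin{enumerate}
\item[$\mathrm{(i)}$] For every $n\geq1$,
\[
2\sigma\sum_{k<n}D_k\leq\|x^0-z\|^2-\|x^n-z\|^2+\frac\gamma\lambda\big(\|u^n\|^2-\|u^0\|^2\big);
\]
\item[$\mathrm{(ii)}$] $\sum_ke_k<\infty$, the limit of $\|x^k-z\|$ exists, and $x^k$ converges weakly to a point of $A\cap B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $p^k-p^{k+1}=\sigma w^k+(u^{k+1}-u^k)/\lambda$. Thus, $\pi(k,k+1)\geq0$ gives
\[
\sigma\ip{u^k}{w^k}\geq\frac1\lambda\ip{u^k}{u^k-u^{k+1}}\geq\frac1{2\lambda}\big(\|u^k\|^2-\|u^{k+1}\|^2\big).
\]
Both inner products in (\ref{e-id}) are nonnegative, and $F_k=D_k+\gamma\ip{u^k}{w^k}$. It remains to sum (\ref{e-id}) over $k<n$.

(ii) If $\gamma>0$, then $\lambda<1+\lambda/\mu$ yields $\gamma\lambda=\lambda-2\lambda/\mu<1$. Since $\|u^k\|\leq\lambda\|x^k-z\|$, the numbers $\|x^k-z\|^2-\frac\gamma\lambda\|u^k\|^2$ are nonnegative. By (i), applied to one step starting at $x^k$, they decrease by at least $2\sigma D_k$ in the $k$-th step. Together with (\ref{e-D}), this proves the first two assertions. Since $x^k-p^k\to0$ and $x^k-q^k\to0$, all weak cluster points lie in $A\cap B$. Weak convergence now follows from Opial's lemma \cite[Lemma 2.47]{BC17}.
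\end{proof}

The second lemma says that the method behaves like a gradient method for a convex function. The values of this function are replaced by the values of the form
\begin{equation}\label{e-G}
G(u,v):=\frac12\Big(\frac1\lambda-1\Big)\|u\|^2+\frac1{2\mu}\|v\|^2=\frac\kappa2\|u\|^2-\frac1\mu\ip uw+\frac1{2\mu}\|w\|^2 .
\end{equation}

\begin{lemma}\label{l-2}
Under the assumptions of Lemma \ref{l-1}:
\begin{enumerate}
\item[$\mathrm{(i)}$] $\ip{w^k}{x^j-x^k}\leq G_j-G_k+C(\|w^j\|^2+\|w^k\|^2)$ for all $j,k$;
\item[$\mathrm{(ii)}$] $\sum_{k\geq m}\|w^k\|^2+\sup_{k\geq m}e_k\leq Ce_m$ for all $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $u:=u^j-u^k$ and $v:=v^j-v^k$. We add the two inequalities (\ref{e-conv}) and substitute (\ref{e-formal}). This gives
\begin{align}
\ip{w^k}{x^j-x^k}&\leq\Big(\frac1\lambda-1\Big)\ip{u^k}{u}+\frac1\mu\ip{v^k}{v}+\ip{w^k}{u}\notag\\
&=G_j-G_k-G(u,v)+\ip{w^k}{u}.\label{e-grad}
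\end{align}
By (\ref{e-G}), for arbitrary $u,v$ we have
\begin{equation}\label{e-Glow}
G(u,v)\geq\frac\kappa4\|u\|^2-C\|u+v\|^2.
\end{equation}
Moreover, $\ip{w^k}{u}\leq\frac\kappa4\|u\|^2+\frac1\kappa\|w^k\|^2$. This proves (i).

(ii) We may suppose that $m=0$. For $\ell\geq1$ write $\delta_\ell x^k:=x^{k+\ell}-x^k$, and likewise for the other sequences. These differences constitute a formal orbit. All of them are square summable, by Lemma \ref{l-1}(ii) and (\ref{e-formal}). Hence the following series converge:
\begin{align*}
f_\ell&:=\sum_{k\geq0}\big(\|\delta_\ell u^k\|^2+\|\delta_\ell v^k\|^2\big),&J_\ell&:=\sum_{k\geq0}\ip{\delta_\ell u^k}{\delta_\ell w^k},\\
b_\ell&:=\sum_{k\geq0}\pi(k,k+\ell),&b'_\ell&:=\sum_{k\geq0}\pi(k+\ell,k).
\end{align*}
We put $b_0':=0$. Our first aim is to show that $f_1\leq Ce_0$.

By (\ref{e-conv}), $\ip{\delta_\ell u^k}{\delta_\ell p^k}\geq\pi(k,k+\ell)$ and $\ip{\delta_\ell v^k}{\delta_\ell q^k}\geq0$. We apply (\ref{e-id}) with $z=0$ to the differences and sum over $k$. Using (\ref{e-D}), we obtain
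\begin{equation}\label{e-star}
b_\ell+\underline c\,f_\ell+\gamma J_\ell\leq\frac1{2\sigma}\|x^\ell-x^0\|^2\leq C_\ell e_0 .
\end{equation}
Here $C_\ell$ depends only on $\ell,\lambda,\mu,\sigma$, because $V$ has a Lipschitz constant which does not depend on the sets.

Next we estimate $J_\ell$ from below. By (\ref{e-formal}),
\[
\sigma\delta_\ell w^k=\delta_\ell p^k-\delta_\ell p^{k+1}+\frac1\lambda(\delta_\ell u^k-\delta_\ell u^{k+1}).
\]
The Cauchy--Schwarz inequality gives $\sum_k\ip{\delta_\ell u^k}{\delta_\ell u^k-\delta_\ell u^{k+1}}\geq0$. Furthermore,
\begin{align*}
\ip{\delta_\ell u^k}{\delta_\ell p^k-\delta_\ell p^{k+1}}={}&\pi(k+\ell,k+\ell+1)+\pi(k,k+1)\\
&+\pi(k+\ell,k)-\pi(k+\ell,k+1)\\
&+\pi(k,k+\ell)-\pi(k,k+\ell+1).
\end{align*}
Since $\pi\geq0$, it follows that $\sigma J_\ell\geq b'_\ell-b'_{\ell-1}+b_\ell-b_{\ell+1}$. Consequently,
\[
\sigma\sum_{\ell=1}^LJ_\ell\geq-b_{L+1}\geq-2f_{L+1}-C_{L+1}e_0
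\]
for every $L\geq1$. In the last step we used (\ref{e-star}), $\gamma<1$ and $|J_{L+1}|\leq2f_{L+1}$. Averaging the inequalities $f_{L+1}\leq2f_\ell+2f_{L+1-\ell}$ over $\ell$ gives $f_{L+1}\leq\frac4L\sum_{\ell=1}^Lf_\ell$. Therefore, the sum of (\ref{e-star}) over $\ell=1,\dots,L$ yields
\[
\Big(\underline c-\frac{8}{\sigma L}\Big)\sum_{\ell=1}^Lf_\ell\leq\Big(\sum_{\ell=1}^LC_\ell+\frac{C_{L+1}}\sigma\Big)e_0 .
\]
The choice $L:=\lceil16/(\sigma\underline c)\rceil$ proves that $f_1\leq Ce_0$.

Finally, let $j=k-1$ in (\ref{e-grad}). The left-hand side is $\sigma\ip{w^k}{w^{k-1}}$, and Young's inequality gives
\[
\frac\sigma2\|w^k\|^2\leq G_{k-1}-G_k+C\big(\|\delta_1u^{k-1}\|^2+\|\delta_1v^{k-1}\|^2\big).
\]
Hence $\frac\sigma2\sum_{k=1}^n\|w^k\|^2+G_n\leq Ce_0$ for all $n$. Since $G_n\to0$, we get $\sum_{k\geq0}\|w^k\|^2\leq Ce_0$. Together with $G_n\leq Ce_0$ and (\ref{e-Glow}), this gives $\|u^n\|^2\leq Ce_0$, and thus $e_n\leq Ce_0$.
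\end{proof}

\subsection{An orbit with a slow drift}

Our main examples are built from one planar orbit. It moves along a line $B$ which is an asymptote of the set $A$. We write $a_k\sim b_k$ if $a_k/b_k\to1$.

\begin{lemma}\label{l-plane}
Let $\lambda\mu<\lambda+\mu$ and $\sigma>0$. Let either $\varepsilon_k\equiv1$ or $\varepsilon_k=1/(\log k\,\log\log k)$. There is a formal orbit in $\R^2$, indexed by $k\geq k_0$, of the form
\[
x^k=(s_k,h_k),\quad u^k=-(c_k,a_k),\quad p^k=(t_k,y_k),\quad v^k\in\{0\}\times\R,\quad q^k\in\R\times\{0\},
\]
with the following properties.
\begin{enumerate}
\item[$\mathrm{(i)}$] The numbers $a_k,y_k,c_k$ and $t_{k+1}-t_k$ are positive, $c_k$ decreases, $h_k=O(k^{-1/2})$, $\|w^k\|=O(1/k)$, and
\[
a_k\sim\frac{\varepsilon_k}{\sqrt k},\quad y_k\sim\frac{\kappa\varepsilon_k}{\sqrt k},\quad c_k\sim\sqrt{\frac{\kappa}{2\sigma}}\,\frac{\varepsilon_k}k,\quad t_{k+1}-t_k\sim s_{k+1}-s_k=\sigma c_k.
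\]
\item[$\mathrm{(ii)}$] Suppose that $M>0$ and $k_1\geq k_0$ satisfy $M(t_{i+1}-t_i)\leq1/(5i)$ for all $i\geq k_1$. Then
\begin{equation}\label{e-margin}
\pi(k,j)\geq c_k\int_0^{t_j-t_k}(1-e^{-Mt})\,dt\qquad(j,k\geq k_1).
\end{equation}
\item[$\mathrm{(iii)}$] $\pi(k,j)>0$ for all $j\neq k$, and $\ip{v^k}{q^k-q^j}=0$ for all $j,k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta_k:=\varepsilon_k/\sqrt k$ and $d_k:=\beta_k-\beta_{k+1}$. As a function of a real variable $t\to\infty$, $\beta$ satisfies $t\beta'/\beta\to-1/2$ and $t\beta''/\beta'\to-3/2$. Hence
\begin{equation}\label{e-rv}
\frac{\beta_{k+1}}{\beta_k}=1-\frac1{2k}+o\Big(\frac1k\Big),\qquad\frac{d_{k+1}}{d_k}=1-\frac3{2k}+o\Big(\frac1k\Big).
\end{equation}
With a constant $b$ to be fixed below, define
\[
h_k:=\Big(\frac1\mu-1\Big)\beta_k,\qquad a_k:=\beta_k-\frac{d_k}{\sigma\mu},\qquad c_k:=\Big(1+\frac bk\Big)\sqrt{\frac{\kappa\beta_kd_k}{\sigma}},
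\]
and $v^k:=(0,\mu(h_k+a_k))$, $s_{k_0}:=0$, $s_{k+1}:=s_k+\sigma c_k$. Then $h_{k+1}=(1-\sigma\mu)h_k+\sigma(1-\mu)a_k$. Thus (\ref{e-formal}) holds with
\[
t_k=s_k+\frac{c_k}\lambda,\qquad y_k=\kappa\beta_k-\frac{d_k}{\sigma\lambda\mu},\qquad q^k=(s_k+c_k,0).
\]

(i) By (\ref{e-rv}), $d_k\sim\beta_k/(2k)$ and $c_{k+1}/c_k=1-1/k+o(1/k)$. All the assertions follow if $k_0$ is large enough.

(ii) Up to terms $o(1/k)$, the quotients
\[
\frac{a_k}{\beta_k},\qquad\frac{y_k-y_{k+1}}{\kappa d_k},\qquad\frac{t_{k+1}-t_k}{\sigma c_k}
\]
are equal to $1-\frac1{2\sigma\mu k}$, $1-\frac3{2\kappa\sigma\lambda\mu k}$ and $1-\frac1{\sigma\lambda k}$, respectively. Consider the slopes
\[
g_k:=\frac{c_k}{a_k},\qquad m_k:=\frac{y_k-y_{k+1}}{t_{k+1}-t_k}.
\]
We obtain $m_k/g_k=1+(\bar b-2b)/k+o(1/k)$, where $\bar b$ does not depend on $b$. We also obtain $g_{k+1}/g_k=1-1/(2k)+o(1/k)$. Choose $b$ such that $\bar b-2b=-1/4$. Then both $m_k/g_k$ and $g_{k+1}/m_k$ equal $1-1/(4k)+o(1/k)$. After increasing $k_0$, both lie in $(0,e^{-1/(5k)}]$ for $k\geq k_0$. Multiplying these bounds, we get for $i,k\geq k_1$
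\[
\frac{m_i}{g_k}\leq e^{-M(t_{i+1}-t_k)}\quad(i\geq k),\qquad\frac{m_i}{g_k}\geq e^{M(t_k-t_i)}\quad(i<k).
\]
Now $\pi(k,j)=c_k(t_j-t_k)+a_k(y_j-y_k)$. This is equal to
\[
c_k\sum_{i=k}^{j-1}(t_{i+1}-t_i)\Big(1-\frac{m_i}{g_k}\Big)\quad\text{if }j>k,\qquad
c_k\sum_{i=j}^{k-1}(t_{i+1}-t_i)\Big(\frac{m_i}{g_k}-1\Big)\quad\text{if }j<k.
\]
The first sum dominates an upper Riemann sum of $1-e^{-Mt}$ on $[0,t_j-t_k]$. The second one dominates an upper Riemann sum of $e^{Mt}-1$ on $[0,t_k-t_j]$. This proves (\ref{e-margin}).

(iii) The sequence $i(t_{i+1}-t_i)$ is bounded, so (ii) applies with $k_1=k_0$ and a small $M$. The second assertion is clear.
\end{proof}

\subsection{Powers as demicontractions}\label{ss-dc}

Denote by $\rho_n=\rho_n(\lambda,\mu,\sigma)$ the supremum of all $\rho\in\R$ such that
\begin{equation}\label{e-rho}
\|V^n(x)-z\|^2\leq\|x-z\|^2-\rho\|V^n(x)-x\|^2
\end{equation}
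for every Hilbert space $\Hs$, all closed convex $A,B\subseteq\Hs$, all $x\in\Hs$ and all $z\in A\cap B$. We put $\rho_n:=-\infty$ if there is no such $\rho$. The following theorem is our main result.

\begin{theorem}\label{t-dc}
Let $\lambda,\mu,\sigma>0$.
\begin{enumerate}
\item[$\mathrm{(i)}$] If $\lambda\mu<\lambda+\mu$, then $\limsup_n\rho_n\log n\leq4$. This remains true if $\mathrm{(\ref{e-rho})}$ is required only for closed convex cones in $\R^3$.
\item[$\mathrm{(ii)}$] If $(\lambda,\mu,\sigma)$ is admissible, then
\[
\lim_{n\to\infty}\rho_n\log n=4 .
\]
Moreover, there is $n_0=n_0(\lambda,\mu,\sigma)$ such that $\Fix V^n=A\cap B$ and $V^n$ is $\rho_n$-SQNE whenever $n\geq n_0$ and $A\cap B\neq\emptyset$.
\item[$\mathrm{(iii)}$] Suppose that $\mu\geq2$ or $\lambda\mu\leq\mu+2$. If $(\lambda,\mu,\sigma)$ is not admissible, then $\rho_n\leq C/n$ for all odd $n$.
\end{enumerate}
\end{theorem}

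\begin{proof}
(i) Take the formal orbit of Lemma \ref{l-plane} with $\varepsilon_k\equiv1$. By Remark \ref{r-int}, it is an orbit of $V$ for two closed convex subsets of $\R^2$. By (\ref{e-F}), $F_k\sim\kappa/k$. Thus, as $n\to\infty$,
\[
2\sigma\sum_{k=k_0}^{k_0+n-1}F_k\sim2\sigma\kappa\log n,\qquad\|x^{k_0+n}-x^{k_0}\|^2\sim\frac{\sigma\kappa}2(\log n)^2 .
\]
The two sets need not intersect. Nevertheless, Lemma \ref{l-cone} in the Appendix shows that the quotient of these two quantities is an upper bound for every $\rho$ that is valid for cones in $\R^3$.

(ii) Let $z\in A\cap B$, let $\{x^k\}$ be an orbit and let $n$ be large. Put $S:=\sum_{k<n}D_k$ and $\ell:=\lceil\sqrt{\log n}\,\rceil$. Below, every $o(1)$ is uniform with respect to $\Hs,A,B,x^0$ and $z$. By Lemma \ref{l-2}(ii), $e_k\leq Ce_m$ for $m\leq k$. Averaging over $m<\min\{k,n\}$ and using (\ref{e-D}), we obtain
\begin{equation}\label{e-ek}
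e_k\leq\frac{CS}{\min\{k,n\}}\qquad(k\geq1).
\end{equation}
Hence Lemma \ref{l-1}(i) gives
\begin{equation}\label{e-loss}
\|x^0-z\|^2-\|x^n-z\|^2\geq\Big(1-\frac Cn\Big)2\sigma S .
\end{equation}
In particular, if $n$ is large and $x^n=x^0$, then $e_0=0$, that is, $x^0\in A\cap B$. Thus $\Fix V^n=A\cap B$.

It remains to estimate $\|x^n-x^0\|$. By Lemma \ref{l-2}(i),
\begin{align*}
\|x^{j+\ell}-x^j\|^2&=\sum_{k=j}^{j+\ell-1}\big(2\sigma\ip{w^k}{x^j-x^k}+\sigma^2\|w^k\|^2\big)\\
&\leq\sum_{i=0}^{\ell-1}\Big(2\sigma(G_j-G_{j+i})+C\big(\|w^j\|^2+\|w^{j+i}\|^2\big)\Big).
\end{align*}
Summation over $j\geq m$ and Lemma \ref{l-2}(ii) yield
\begin{equation}\label{e-tail}
\sum_{j\geq m}\|x^{j+\ell}-x^j\|^2\leq2\sigma\sum_{0\leq h<i<\ell}G_{m+h}+C\ell e_m .
\end{equation}
The forms $G$ and $D/2$ coincide if $w=0$, so $|G_k|\leq D_k/2+C\|w^k\|\sqrt{e_k}$. Moreover, $\sum_{k\geq\ell}\|w^k\|^2\leq Ce_\ell\leq CS/\ell$. By (\ref{e-ek}) and the Cauchy--Schwarz inequality,
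\begin{equation}\label{e-Gsum}
\sum_{k=\ell}^{n+\ell}|G_k|\leq\frac S2+C\Big(\frac\ell n+\frac1{\sqrt\ell}\Big)S=(1+o(1))\frac S2 .
\end{equation}
Introduce the means $\bar x^j:=(x^j+\dots+x^{j+\ell-1})/\ell$, for which $\bar x^{j+1}-\bar x^j=(x^{j+\ell}-x^j)/\ell$. We sum (\ref{e-tail}) over $m=\ell,\dots,n-1$ and divide by $\ell^2$. There are fewer than $\ell^2/2$ pairs $(h,i)$, so (\ref{e-Gsum}) gives
\[
\sum_{j=\ell}^{n-1}(j-\ell+1)\|\bar x^{j+1}-\bar x^j\|^2\leq\sigma\sum_{k=\ell}^{n+\ell}|G_k|+\frac{CS}\ell\leq(1+o(1))\frac{\sigma S}2 .
\]
Since $\sum_{j=\ell}^{n-1}(j-\ell+1)^{-1}\leq1+\log n$, the Cauchy--Schwarz inequality implies
\[
\|\bar x^n-\bar x^\ell\|^2\leq(1+o(1))\frac{\sigma S}2\log n .
\]
Finally,
\[
\|\bar x^\ell-x^0\|^2+\|\bar x^n-x^n\|^2\leq C\ell\sum_{k\geq0}\|w^k\|^2\leq C\ell S,
\]
and $\ell=o(\log n)$. Consequently, $\|x^n-x^0\|^2\leq(1+o(1))\frac{\sigma S}2\log n$. Comparing this with (\ref{e-loss}), we obtain $\rho_n\geq(4-o(1))/\log n$. The opposite estimate is (i).

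(iii) The following four cases cover all the triples in question.

(a) $\sigma\geq2/\max\{\lambda,\mu\}$. Let $\Hs=\R$. Take $\{0\}$ as the set with the larger relaxation parameter and $\R$ as the other set. Then $V$ is the multiplication by $1-\sigma\max\{\lambda,\mu\}\leq-1$, so $\rho_n\leq0$ for odd $n$.

(b) $\lambda\mu>\lambda+\mu$. For $A=B=\{0\}$, the operator $V$ is the multiplication by $1+\sigma(\lambda\mu-\lambda-\mu)>1$. Thus $\rho_n<0$.

(c) $\lambda\mu=\lambda+\mu$. Let $A,B\subseteq\R^2$ be lines through $0$ at a small angle $\theta>0$. The matrix $UT$ has determinant $1$ and trace $2-\lambda\mu\sin^2\theta$. Hence $V$ has an eigenvalue $\zeta=1-\sigma+\sigma e^{i\psi}$, where $\psi\downarrow0$ as $\theta\downarrow0$. We apply (\ref{e-rho}) to the real and imaginary parts of an eigenvector and add the results. This gives $\rho|1-\zeta^n|^2\leq1-|\zeta|^{2n}$. Since $1-|\zeta|^2=\frac{1-\sigma}\sigma|1-\zeta|^2$, letting $\theta\to0$ yields $\rho_n\leq(1-\sigma)/(\sigma n)$.

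(d) $\mu<2$, $\lambda\mu\leq\mu+2$ and $2/\nu^*\leq\sigma<2/\lambda$. Put $u:=\tau>0$ and $v:=1-\tau=(2-\lambda)/(2\kappa\lambda)$. A direct computation gives
\[
\frac{2u}\lambda+v=u+\frac{2v}\mu=\frac2{\nu^*},\qquad\frac u\lambda+v=\frac{\mu+2-\lambda\mu}{2\kappa\lambda\mu}\geq0 .
\]
Let $A:=(-\infty,-u/\lambda]$, $B:=\{y\in\R:v(y+u+v/\mu)\leq0\}$ and $x^0:=0$. Then $u^0=u$, $v^0=v$ and $x^1=-\sigma$. We have $x^1\in A$, because $\sigma\geq2/\nu^*\geq u/\lambda$. We also have $x^1\in B$. Indeed, if $v\geq0$, then $u+v/\mu\leq2/\nu^*\leq\sigma$. If $v<0$, then $u+v/\mu=2/\lambda-v(\kappa+1/\lambda)>\sigma$. Thus $x^n=x^1\neq x^0$, and (\ref{e-F2}) gives $\sum_{k<n}F_k=1/\nu^*-\sigma/2\leq0$. By Lemma \ref{l-cone}, $\rho_n\leq0$.
\end{proof}

\begin{remark}\rm
Parts (ii) and (iii) describe completely when $\rho_n\sim4/\log n$ for all $\lambda,\mu\in(0,2]$, for all $\mu\geq2$, and for the pair $(\lambda,\mu)=(3,1)$ used in the numerical examples of \cite{Ceg23}. Case (c) shows that there is no improvement of the order $1/n$ for the Douglas--Rachford method, where $\lambda=\mu=2$. The only triples which our proof leaves undecided are those with $\mu<2$, $\mu+2<\lambda\mu<\lambda+\mu$ and $2\omega\leq\sigma<2/\lambda$.
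\end{remark}

The order $1/\log n$ persists for more than two sets. In this case we do not determine the leading coefficient. The proof compares the orbit with one of its own points, in the spirit of \cite{Sak95}.

\begin{proposition}
Let $m\geq2$ and let $\lambda_1,\dots,\lambda_m,\sigma>0$ be such that the form
\[
F(u_1,\dots,u_m):=\sum_{i=1}^m\Big(\frac1{\lambda_i}-\frac12\Big)\|u_i\|^2+\frac{1-\sigma}2\Big\|\sum_{i=1}^mu_i\Big\|^2
\]
is positive definite. Then there is $c>0$ with the following property. If $A_1,\dots,A_m$ are closed convex sets with a common point and $W:=((P_{A_m})_{\lambda_m}\cdots(P_{A_1})_{\lambda_1})_\sigma$, then $W^n$ is $(c/\log(n+1))$-SQNE for all $n\geq1$. No $c>4$ has this property.
\end{proposition}

\begin{proof}
Here $C$ depends on $\lambda_1,\dots,\lambda_m,\sigma$. Let $p_i^k$ be the projection onto $A_i$ computed in the $k$-th iteration, and let $-u_i^k$ be the corresponding relaxed step. Put $e_k:=\sum_i\|u_i^k\|^2$. As in (\ref{e-id}), for every $z\in\Hs$,
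\[
\|x^k-z\|^2-\|x^{k+1}-z\|^2=2\sigma\Big(\sum_i\ip{u_i^k}{p_i^k-z}+F_k\Big).
\]
For $z\in\bigcap_iA_i$ this gives $\sum_{k<n}e_k\leq C(\|x^0-z\|^2-\|x^n-z\|^2)$. In particular, $\Fix W^n=\bigcap_iA_i$. For $z=x^j$ we have
\[
\ip{u_i^k}{p_i^k-x^j}\geq\ip{u_i^k}{p_i^j-x^j}\geq-C\sqrt{e_ke_j}.
\]
Since $F_k\geq e_k/C$, it follows that $\|x^k-x^j\|^2\leq C(k-j)e_j$ for $k\geq j$.

Let $r:=\lfloor\log_2(n+1)\rfloor$. For $0\leq h<r$ let $j_h$ minimize $e_j$ over $I_h:=\{2^h-1,\dots,2^{h+1}-2\}$, and put $j_r:=n$. Then $j_0=0$ and $j_{h+1}-j_h\leq4|I_h|$. Hence $\|x^{j_{h+1}}-x^{j_h}\|^2\leq C\sum_{j\in I_h}e_j$, and therefore $\|x^n-x^0\|^2\leq Cr\sum_{k<n}e_k$. This proves the first assertion.

For the second one take $A_i=\Hs$ for $i\geq3$. The inequality $F(u,-u,0,\dots,0)>0$ for $u\neq0$ means that $\lambda_1\lambda_2<\lambda_1+\lambda_2$, so Theorem \ref{t-dc}(i) applies.
\end{proof}

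\subsection{Powers as strict pseudocontractions}\label{ss-spc}

We now compare two orbits, instead of an orbit and a fixed point. The next lemma shows that nothing is then gained from using the same two sets in every step.

\begin{lemma}\label{l-two}
Let $\lambda\mu<\lambda+\mu$ and $\sigma>0$. Consider a formal orbit $\tilde x^0,\dots,\tilde x^n$ in $\R^d$ such that $\ip{\tilde u^k}{\tilde p^k}\geq0$ and $\ip{\tilde v^k}{\tilde q^k}\geq0$ for $k<n$. Then there are intersecting polyhedra $A,B\subseteq\R^{n+3}\times\R^d$, points $x,y$ and a number $\eta>0$ such that
\[
V^k(x)-V^k(y)=(0,2\eta\tilde x^k),\qquad k=0,\dots,n.
\]
\end{lemma}

\begin{proof}
Call a formal orbit with $n$ steps \textit{strict} if both inequalities (\ref{e-conv}) are strict for all $j\neq k$. Under Cartesian products, the left-hand sides of (\ref{e-conv}) add up. Hence strict inequalities survive a product with a sufficiently small multiple of any formal orbit.

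Take $n$ steps of the orbit from Lemma \ref{l-plane}, numbered from $0$. They satisfy the first inequality in (\ref{e-conv}) strictly, and the second one with equality. Next, let $q^k=v^k$, $k<n$, be an orthonormal basis of $\R^n$. Starting from $x^0=0$, we can solve (\ref{e-formal}) successively for $u^k,p^k$ and $x^{k+1}$. This formal orbit satisfies the second inequality strictly. The product of the first orbit with a small multiple of the second one is therefore strict.

We form a further product with a scalar formal orbit in which all $u^k$ and $v^k$ are equal to a small positive number. The result is a strict formal orbit $\{x^k\}$ in $\R^{n+3}$. For $z:=(0,\dots,0,-R)$ with $R$ large, it satisfies $\ip{u^k}{p^k-z}>0$ and $\ip{v^k}{q^k-z}>0$ for $k<n$.

Finally, consider the two formal orbits $x_\pm^k:=(x^k,\pm\eta\tilde x^k)$. If $\eta$ is small, then $\ip{u_\pm^k}{p_\pm^k-p}>0$ for $p=(z,0)$ and for $p\in\{p_+^j,p_-^j\}$ with $j\neq k$. Moreover,
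\[
\ip{u_\pm^k}{p_\pm^k-p_\mp^k}=2\eta^2\ip{\tilde u^k}{\tilde p^k}\geq0 .
\]
The same holds for the pairs $(v_\pm^k,q_\pm^k)$. Remark \ref{r-int} provides polyhedra $A,B$ which contain $(z,0)$ and for which both $\{x_+^k\}$ and $\{x_-^k\}$ are orbits of $V$.
\end{proof}

\begin{theorem}\label{t-spc}
Let $\lambda\mu<\lambda+\mu$ and $\sigma>0$.
\begin{enumerate}
\item[$\mathrm{(i)}$] Suppose that $\lambda\mu<4$ and $\sigma\leq2/\nu^*$. Then the constant $\alpha_n$ of Proposition \ref{p-rule} is optimal for every $n\geq1$: for each $\alpha<\alpha_n$ there are intersecting polyhedra $A,B\subseteq\R^{n+5}$ for which $V^n$ is not an $\alpha$-SPC.
\item[$\mathrm{(ii)}$] In all other cases, for every $n\geq2$ there are intersecting polyhedra $A,B\subseteq\R^{n+5}$ for which $V^n$ is not an $\alpha$-SPC for any $\alpha<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi_0,\dots,\xi_{n-1}\in\R$. Take the scalar formal orbit with $x^0=0$, $u^k=\tau\xi_k$ and $v^k=(1-\tau)\xi_k$. By (\ref{e-F2}), $F_k=(\omega-\sigma/2)\xi_k^2$. For $\delta>0$ define a formal orbit in $\R^2$ by
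\[
\tilde x^0:=(0,1/\delta),\qquad\tilde u^k:=\big(u^k,\delta(\delta-u^kp^k)\big),\qquad\tilde v^k:=\big(v^k,\delta(\delta-v^kq^k)\big).
\]
As $\delta\to0$, the second coordinates of $\tilde p^k$ and $\tilde q^k$ are $1/\delta+O(\delta)$. Hence $\ip{\tilde u^k}{\tilde p^k}$ and $\ip{\tilde v^k}{\tilde q^k}$ are both $\delta+O(\delta^2)$, and Lemma \ref{l-two} applies for small $\delta$. By (\ref{e-id}) with $z=0$,
\[
\|\tilde x^0\|^2-\|\tilde x^n\|^2+\alpha\|\tilde x^n-\tilde x^0\|^2\longrightarrow\sigma(2\omega-\sigma)\sum_k\xi_k^2+\alpha\sigma^2\Big(\sum_k\xi_k\Big)^2 .
\]
If this limit is negative, then for small $\delta$ the points given by Lemma \ref{l-two} violate (\ref{e-spc}) for $S=V^n$.

In case (i) we take $\xi_k=1$ for all $k$. The limit is $\sigma^2n^2(\alpha-\alpha_n)<0$. In case (ii) we have $2\omega<\sigma$, and we take $\xi=(1,-1,0,\dots,0)$. The limit is negative even for $\alpha=1$.
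\end{proof}

For $4<\lambda\mu<\lambda+\mu$, the operator $UT$, and hence $V$, can fail to be a demicontraction already for two lines; see the proof of \cite[Thm 3.6(iv)]{Ceg23}. Theorems \ref{t-dc}(ii) and \ref{t-spc}(ii) show that taking powers affects the two classes in different ways.

\begin{corollary}
Let $\mu>2$, $4\leq\lambda\mu<\lambda+\mu$ and $\sigma<2/\mu$. For all sufficiently large $n$, the operator $V^n$ is SQNE for every pair of intersecting closed convex sets, but it is not a strict pseudocontraction for some pair of intersecting polyhedra.
\end{corollary}

\section{Convergence properties of the relaxed alternating method}\label{s-4}

For an orbit $\{x^k\}$ and a point $z\in A\cap B$ put
\[
r_k:=\|x^k-z\|^2-\lim_{j\to\infty}\|x^j-z\|^2,
\]
provided that the limit exists. We consider the condition
\begin{equation}\label{e-q}
r_k=O\Big(\frac1{\log k\,(\log\log k)^q}\Big).
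\end{equation}
The example in part (ii) below follows the plan of Hundal \cite{Hun04}: the set $A$ lies just above a weakly null curve contained in a hyperplane. Bauschke and Tung \cite{BT26} use a Gaussian curve for this purpose in the case of alternating projections. Here we allow all parameters with $\lambda\mu<\lambda+\mu$ and attain the critical rate.

\begin{theorem}\label{t-strong}
Let $\lambda,\mu,\sigma>0$.
\begin{enumerate}
\item[$\mathrm{(i)}$] Let $(\lambda,\mu,\sigma)$ be admissible and $z\in A\cap B$. Every orbit of $V$ satisfies
\begin{equation}\label{e-dir}
\sum_{j\geq k}(j-k+1)\|x^{j+1}-x^j\|^2\leq Cr_k\qquad(k\geq0).
\end{equation}
If $\mathrm{(\ref{e-q})}$ holds for some $q>2$, then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges strongly to a point of $A\cap B$.
\item[$\mathrm{(ii)}$] Let $\lambda\mu<\lambda+\mu$. In $L^2(\R)\times\R$ there are a closed convex set $A$ and a hyperplane $B$ with $0\in A\cap B$, and an orbit of $V$, such that $x^k\rightharpoonup0$, $\|x^k\|\to1$, and $\mathrm{(\ref{e-q})}$ holds with $z=0$ and $q=2$.
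\end{enumerate}
\end{theorem}

\begin{proof}
(i) We apply Lemma \ref{l-1}(i) to the orbit starting at $x^k$ and let $n\to\infty$. This gives $\sum_{m\geq k}e_m\leq Cr_k$. Summing Lemma \ref{l-2}(ii) over $m\geq k$, we obtain (\ref{e-dir}). By the Cauchy--Schwarz inequality,
\[
\sum_{k\leq j<k^2}\|x^{j+1}-x^j\|\leq C\sqrt{r_k\log k}\qquad(k\geq2).
\]
For $k=2^{2^i}$ the right-hand side is $O(i^{-q/2})$, which is summable if $q>2$. The limit lies in $A\cap B$ by Lemma \ref{l-1}(ii).

(ii) We take the orbit of Lemma \ref{l-plane} with $\varepsilon_k=1/(\log k\,\log\log k)$ and bend its horizontal axis into a curve. Note that $s_k\to\infty$. The construction involves a constant $N$, which will depend only on $\lambda,\mu,\sigma$, and a large starting index $k_1$, which is chosen last.

\textit{The curve.} Define $\varphi(\theta)\in L^2(\R)$ by $\varphi(\theta)(t):=(2/\pi)^{1/4}e^{-(t-\theta)^2}$. Then
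\[
\ip{\varphi(\theta)}{\varphi(\theta+\vartheta)}=e^{-\vartheta^2/2},\qquad\ip{\varphi'(\theta)}{\varphi(\theta+\vartheta)}=\vartheta e^{-\vartheta^2/2}.
\]
Moreover, $\|\varphi'\|=1$, $\|\varphi''\|=\sqrt3$, and $\varphi(\theta)\rightharpoonup0$ as $\theta\to\infty$.

Let $R:[s_{k_1},\infty)\to\R$ be the function with $R(\infty)=1$ whose derivative is affine on each $[s_k,s_{k+1}]$ and satisfies $R'(s_k)=-N\varepsilon_k$. It is well defined and decreasing, and
\begin{equation}\label{e-R}
0\leq R(s_k)-1\leq N\sigma\sum_{i\geq k}\varepsilon_ic_i=O\Big(\frac1{\log k\,(\log\log k)^2}\Big).
\end{equation}
The slope of $R'$ on $[s_k,s_{k+1}]$ is $N(\varepsilon_k-\varepsilon_{k+1})/(\sigma c_k)=O(1/\log k)$. Thus, for large $k_1$, we have $1\leq R\leq2$ and $|R'|\leq1/2$, and $R'$ is $1$-Lipschitz. Let $\theta$ be a primitive of $\sqrt{1-R'^2}/R$, so that $1/4\leq\theta'\leq1$. Put $\Gamma(s):=R(s)\varphi(\theta(s))$. Then
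\[
\Gamma'=R'\varphi(\theta)+\sqrt{1-R'^2}\,\varphi'(\theta)
\]
has norm $1$ and is $5$-Lipschitz. Consequently,
\begin{equation}\label{e-curv}
0\leq1-\ip{\Gamma'(s)}{\Gamma'(\bar s)}\leq13(s-\bar s)^2 .
\end{equation}

\textit{The orbit.} For $k\geq k_1$ put $\hat c^k:=(\Gamma(s_{k+1})-\Gamma(s_k))/\sigma$, so that $\|\hat c^k\|\leq c_k$. Define
\[
\hat x^k:=(\Gamma(s_k),h_k),\qquad\hat u^k:=-(\hat c^k,a_k),\qquad\hat v^k:=(0,\mu(h_k+a_k)).
\]
This is a formal orbit with $\hat p^k=(\Gamma(s_k)+\hat c^k/\lambda,y_k)$. For $B:=L^2(\R)\times\{0\}$ we have $\hat q^k\in B$ and $\hat v^k\perp B$. We claim that
\[
\hat\pi(k,j):=\ip{\hat u^k}{\hat p^k-\hat p^j}=\Big\langle\hat c^k,\Gamma(s_j)-\Gamma(s_k)+\frac{\hat c^j-\hat c^k}\lambda\Big\rangle+a_k(y_j-y_k)
\]
is nonnegative for all $j\neq k$.

Put $\xi:=t_j-t_k$. For large $k_1$ we have $|\xi|/2\leq|s_j-s_k|\leq2|\xi|$. Since $c_k$ decreases, the points $s_k,s_{k+1},s_j,s_{j+1}$ lie in an interval of length at most $4|\xi|$. We write $\hat c^k$, $\hat c^j$ and $\Gamma(s_j)-\Gamma(s_k)$ as integrals of $\Gamma'$ and apply (\ref{e-curv}). This gives
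\begin{equation}\label{e-bend}
|\hat\pi(k,j)-\pi(k,j)|\leq Kc_k|\xi|^3,
\end{equation}
where $K\geq1$ depends only on $\lambda$ and $\sigma$. Put
\[
M:=\sqrt{6K},\qquad\eta:=\frac1{3K},\qquad\eta':=1-e^{-\eta^2/512},\qquad N:=\frac{2\sqrt{2\sigma\kappa}}{\eta'}.
\]
Since $t_{i+1}-t_i=o(1/i)$, inequality (\ref{e-margin}) holds with this $M$ if $k_1$ is large. We distinguish three cases.

(a) $\xi<0$. By (\ref{e-margin}), $\pi(k,j)\geq c_kM^2|\xi|^3/6=Kc_k|\xi|^3$. Thus (\ref{e-bend}) gives $\hat\pi(k,j)\geq0$.

(b) $0<\xi\leq\eta$. Since $M\geq1$ and $\xi\leq1$, inequality (\ref{e-margin}) gives $\pi(k,j)\geq c_k\xi^2/3\geq Kc_k\xi^3$. Again $\hat\pi(k,j)\geq0$.

(c) $\xi>\eta$. We may suppose that $\sigma c_{k_1}\leq\eta/4$. For $s\in[s_k,s_{k+1}]$ we then have $s_j-s\geq\eta/4$, hence $\vartheta:=\theta(s_j)-\theta(s)\geq\eta/16$. Dropping the nonnegative term which contains $\varphi'$, we get
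\[
\ip{\Gamma'(s)}{\Gamma(s_j)-\Gamma(s)}\geq|R'(s)|\big(R(s)-R(s_j)e^{-\vartheta^2/2}\big)\geq\eta'N\varepsilon_{k+1}.
\]
Therefore
\[
\ip{\hat c^k}{\Gamma(s_j)-\Gamma(s_k)}=\frac1\sigma\int_{s_k}^{s_{k+1}}\ip{\Gamma'(s)}{\Gamma(s_j)-\Gamma(s)}\,ds+\frac\sigma2\|\hat c^k\|^2\geq\eta'N\varepsilon_{k+1}c_k .
\]
Since $y_j>0$ and $c_j\leq c_k$, Lemma \ref{l-plane}(i) yields
\[
\hat\pi(k,j)\geq\eta'N\varepsilon_{k+1}c_k-\frac{2c_k^2}\lambda-a_ky_k=(\kappa+o(1))\frac{\varepsilon_k^2}k .
\]
This bound does not depend on $j$, and it is positive if $k_1$ is large. The claim is proved.

By Remark \ref{r-int}, $\{\hat x^k\}$ is an orbit of $V$ for the hyperplane $B$ and a closed convex set $A$ which contains all $\hat p^k$. Since $\theta(s_k)\to\infty$, we have $\hat x^k\rightharpoonup0$ and $\hat p^k\rightharpoonup0$. In particular, $0\in A\cap B$. Finally, $\|\hat x^k\|^2=R(s_k)^2+h_k^2\to1$, and (\ref{e-R}) gives (\ref{e-q}) with $q=2$. Renumbering the orbit from $0$ does not affect this estimate.
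\end{proof}

\begin{remark}\rm
Under (\ref{e-range}) the operator $V$ is nonexpansive, so $\|x^{k+1}-x^k\|$ does not increase. Hence (\ref{e-dir}) gives $\|x^{k+1}-x^k\|=o(1/k)$, whereas the averagedness of $V$ gives $o(1/\sqrt k)$. The faster rate is known for the proximal point and forward--backward methods in convex minimization; see \cite{BL78,DY16}.
\end{remark}

\section{Appendix}

The lemma below converts an orbit for two arbitrary convex sets into an example with a common point. It relies on the standard passage from a convex set to the cone over it.

\begin{lemma}\label{l-cone}
Suppose that $\mathrm{(\ref{e-rho})}$ holds with some $\rho\in\R$ and $z=0$ for all pairs of closed convex cones in $\R^{d+1}$. Let $A,B\subseteq\R^d$ be nonempty closed convex sets, possibly disjoint, and let $\{x^k\}$ be an orbit of $V$. Then
\[
\rho\|x^n-x^0\|^2\leq2\sigma\sum_{k<n}F_k .
\]
\end{lemma}

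\begin{proof}
For $R>0$ define $\Psi_R(y,h):=((1+h/R)y,h)$ on $\R^d\times(-R,\infty)$. As $R\to\infty$, both $\Psi_R$ and its inverse tend to the identity, uniformly on bounded sets. Let $A_R$ be the closure of $\Psi_R(A\times(-R,\infty))$, and define $B_R$ likewise. These sets are closed convex cones with the common apex $z_R:=(0,-R)$.

Fix $\xi\in\R^{d+1}$ and put $p:=P_{A\times\R}(\xi)$ and $p_R:=P_{A_R}(\xi)$. We have
\[
\|\xi-p_R\|\leq\|\xi-\Psi_R(p)\|\to\|\xi-p\|.
\]
Thus $p_R$ is bounded, and $\Psi_R^{-1}(p_R)\in A\times\R$ for large $R$. Every cluster point of $p_R$ therefore lies in $A\times\R$, at distance at most $\|\xi-p\|$ from $\xi$. Hence $p_R\to p$. The same holds for $B_R$.

Consider the orbit $\{x_R^k\}$ for the sets $A_R,B_R$ which starts at $(x^0,0)$. Since projections are nonexpansive, induction on $k$ gives $x_R^k\to(x^k,0)$, $u_R^k\to(u^k,0)$ and $v_R^k\to(v^k,0)$. For cones with apex $z=z_R$, both inner products in (\ref{e-id}) vanish. After a translation, the assumption yields
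\[
\rho\|x_R^n-x_R^0\|^2\leq\|x_R^0-z_R\|^2-\|x_R^n-z_R\|^2=2\sigma\sum_{k<n}F(u_R^k,v_R^k).
\]
It remains to let $R\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDP22} S. Bartz, M. N. Dao and H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, \textit{J. Global Optim.} 82 (2022), 351--373.

\bibitem{BC17} H. H. Bauschke and P. L. Combettes, \textit{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BT26} H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Ces\`aro means fail to converge strongly, arXiv:2611.14829 (2026).

\bibitem{BL78} H. Br\'ezis and P.-L. Lions, Produits infinis de r\'esolvantes, \textit{Israel J. Math.} 29 (1978), 329--345.

\bibitem{BLW26} M. N. B\`ui, H. Luo and X. Wang, The Douglas--Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147 (2026).

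\bibitem{Ceg23} A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337 (2023).

\bibitem{CRZ25} A. Cegielski, S. Reich and R. Zalas, Regularity of the product of two relaxed cutters with relaxation parameters beyond two, arXiv:2502.06642 (2025).

\bibitem{CY15} P. L. Combettes and I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, \textit{J. Math. Anal. Appl.} 425 (2015), 55--70.

\bibitem{DY16} D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in: \textit{Splitting Methods in Communication, Imaging, Science, and Engineering}, Springer, 2016, 115--163.

\bibitem{Hun04} H. S. Hundal, An alternating projection that does not converge in norm, \textit{Nonlinear Anal.} 57 (2004), 35--61.

\bibitem{KR04} E. Kopeck\'a and S. Reich, A note on the von Neumann alternating projections algorithm, \textit{J. Nonlinear Convex Anal.} 5 (2004), 379--386.

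\bibitem{MR03} E. Matou\v{s}kov\'a and S. Reich, The Hundal example revisited, \textit{J. Nonlinear Convex Anal.} 4 (2003), 411--427.

\bibitem{NAG25} M. Nilsson, A. {\AA}kerman and P. Giselsson, Extending Douglas--Rachford splitting for convex optimization, arXiv:2511.19637 (2025).

\bibitem{OY02} N. Ogura and I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, \textit{Numer. Funct. Anal. Optim.} 23 (2002), 113--137.

\bibitem{Sak95} M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, \textit{Appl. Anal.} 59 (1995), 109--120.

\bibitem{THG17} A. B. Taylor, J. M. Hendrickx and F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, \textit{SIAM J. Optim.} 27 (2017), 1283--1313.

\bibitem{YO04} I. Yamada and N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, \textit{Numer. Funct. Anal. Optim.} 25 (2004), 619--655.

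\end{thebibliography}

\end{document}
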